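\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}

\title{When Predictions Yield Prescriptions\\ in Multistage Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how well a $T$-stage optimization problem can be solved from sample paths of the uncertainty and of auxiliary covariates, when its conditional cost-to-go functions lie in a given regression class. For a general class and a general Markov covariate process, we bound the minimax regret above and below by one backward recursion, which iterates a modulus of continuity. For convex symmetric classes, the bounds differ by a factor $O(T)$ in the sample size, and the upper bound is attained by weighted sample average approximation. Under a homogeneity condition, they differ only by a logarithm in the sample size and a constant factor in the horizon. In that case we show that, up to logarithms, no method can handle a longer horizon than nonnegative weights can. Finally, we evaluate the recursion in examples. For Lipschitz classes, the minimax regret of a full policy is quadratic in $T$. For cost-to-go functions that are exactly linear in $d$ covariates, the number of sample paths required is exponential in $\min\{T,d\}$, although every sample path reveals the outcome of every decision.
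\end{abstract}

\section{Introduction}
Inventory, energy, and procurement decisions are made in sequence, while the quantities that determine their cost are revealed over time. The distribution of these quantities is seldom known. What is available is a record of their past values, together with covariates that help to predict them.

With a single decision, machine learning (ML) offers a direct route from such data to a prescription. We regress the cost of each decision on the covariates and minimize the prediction. The regret is at most twice the prediction error, so a better regression model yields better decisions.

\citet{bm} carried this idea to multistage problems, using nearest neighbors, trees, and forests. All three predict by a local average with nonnegative weights, and the finite sample guarantee in that paper deteriorates quickly with the number of covariates. It is natural to hope that a more structured regression model would remove this defect, as it does in a single stage.

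In this paper we identify the regression models for which that hope is justified. The deciding property is how much a model magnifies a small, systematic error in its responses. This magnification compounds from stage to stage, and we prove that no algorithm can avoid it.

\subsection{Multistage Optimization and Weighted Sample Average Approximation}
We first recall the problem. At stage $t=0,\ldots,T$ the following occur.
\begin{itemize}
\item We observe $\xi_t=(X_t,Y_t)$, where $X_t\in\X_t$ is the covariate and $Y_t$ is the uncertainty. Decisions do not affect this process, and $Y_0$ and $X_T$ are constants.
\item We choose $z_t$ from a nonempty set $Z_t(z_{t-1},\xi_t)\subset W_t$. The decision includes the state passed to the next stage, and $z_{-1}$ is given.
\item We pay $g_t(z_{t-1},z_t,\xi_t)$, where $g_t$ is known, bounded, and measurable.
\end{itemize}
The law of $\xi_{t+1}$ given the past depends only on $X_t$. The value functions $Q_t$ and the \emph{conditional cost-to-go functions} $m_t$ are defined by $m_T=0$ and, for $\xi=(x,y)$,
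\begin{equation}\label{eq:dp}
Q_t(z;\xi)=\min_{z'\in Z_t(z,\xi)} g_t(z,z',\xi)+m_t(z',x),\qquad
m_t(z,x)=\E[Q_{t+1}(z;\xi_{t+1})\mid X_t=x].
\end{equation}
The loss from the decision at stage $t$ is
\[
\Delta_t=g_t(z_{t-1},z_t,\xi_t)+m_t(z_t,X_t)-Q_t(z_{t-1};\xi_t)\ge0 .
\]
The criterion of \citet{bm} is the \emph{first-stage regret}, $\Delta_0$, which presumes optimal decisions afterwards. The \emph{policy regret} is the expected total cost minus the optimal expected cost. By telescoping, it equals $\sum_t\E\Delta_t$.

The data are $N$ independent paths $(\xi_0^i,\ldots,\xi_T^i)$, and regret is measured on a new path. Weighted sample average approximation (SAA) replaces $m_t$ in (\ref{eq:dp}) by
\begin{equation}\label{eq:saa}
\hat m_t(z,x)=\sum_{i=1}^N w^t_{i}(x)\,\hat Q_{t+1}(z;\xi^i_{t+1}),
\end{equation}
where $\hat Q_{t+1}$ is computed from $\hat m_{t+1}$ as in (\ref{eq:dp}). The resulting policy picks a minimizer at every stage.

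\subsection{Related Work}
Weighted SAA with ML weights is due to \citet{bk} for one stage and to \citet{bm} for several. When $m_t(z,\cdot)$ is Lipschitz in $d\ge2$ covariates, the latter paper bounds the first-stage regret by $\widetilde O(TN^{-1/(2d)})$. Under a similar hypothesis, with two long trajectories as data, \citet{ph} show that $\widetilde O(T^{d+3}\epsilon^{-d-2})$ observations give an $\epsilon$-optimal first decision. \citet{bms} prove asymptotic optimality for a robust variant. These papers analyze particular methods. Problems with exogenous inputs are also studied in reinforcement learning \citep{sinclair,wan,liang}; the last of these papers uses linear approximation in the controlled state.

It has long been known that nonnegative averaging keeps fitted value iteration stable \citep{gordon}, and that a small amount of extrapolation can be tolerated \citep{zanette}. We prove a converse that applies to all algorithms. For general Markov decision processes, exponential lower bounds under a well-specified value function appear in \citet{wang}, \citet{weisz}, \citet{foster}, and \citet{jia}. The last paper also characterizes offline policy evaluation through an aggregated concentrability coefficient. In those models the learner sees the outcomes of only some decisions. Here it sees all of them, under the true distribution, and it can backtest any fixed policy without bias. We borrow from \citet{weisz} the idea of a signal that fades geometrically as the learner pursues it, but we need a different way to conceal the signal.

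For one stage, our recursion reduces to the modulus of continuity of \citet{dl}, and the duality that produces our weights follows \citet{donoho}. We also use estimation by pairwise tests \citep{birge} and the second moment method for mixtures \citep{ingster}.

\subsection{Contributions and Structure}
We suppose that $m_t(z,\cdot)$ belongs to a known class $\F_t$ for every $z$, and that $\log|W_t|\le p$. The parameter $p$ plays the role of the decision dimension in \citet{bm}, where the decision set is covered by a finite net. Our contributions are as follows.
\begin{enumerate}
\item In Section \ref{sec:approach}, we define functions $e_t^\eta$ by a backward recursion that involves only the classes, the covariate law, and a noise level $\eta$. In Sections \ref{sec:upper} and \ref{sec:lower}, we prove that they determine the minimax policy regret $R_N$. For convex symmetric classes, and $p$ above an explicit threshold,
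\[
c\sum_{t<T}\E\, e_t^{\sqrt{p/(TN)}}(X_t)\;\le\; R_N\;\le\; C\sum_{t<T}\E\, e_t^{\sqrt{p/N}}(X_t),
\]
and (\ref{eq:saa}) attains the upper bound. For nonconvex classes, the metric entropy is added to $p$ on the right. In homogeneous settings, we replace $TN$ on the left by $N\log N$ at the price of a constant factor in the horizon. The first-stage regret is governed in the same way by $e_0^\eta(x_0)$.

\item In Section \ref{sec:positive}, we show that in homogeneous settings the longest horizon that any method can handle is $1/\rho$, up to logarithms. Here $\rho$ is the best one-step prediction error of \emph{nonnegative} weights, which can be far larger than the best prediction error.

\item In Section \ref{sec:examples}, we treat three classes. Lipschitz functions have minimax policy regret $\widetilde\Theta(\min\{T,\,T^2(p/N)^{1/(d+2)}\})$. Linear functions require a sample size exponential in $\min\{T,d\}$, and we find the exponent up to a constant. Shallow trees require only polynomially many samples in any dimension.
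\end{enumerate}

\section{Approach}\label{sec:approach}
In this section, we define the minimax problem and the recursion that solves it. Throughout, $T\ge1$ and $N\ge4$.

\begin{assumption}[Distribution of covariates]\label{as:cov}
The covariates form a Markov process on standard Borel spaces. For $t<T$, the law $\mu_t$ of $X_t$ has no atoms. We write $P_th(x)=\E[h(X_{t+1})\mid X_t=x]$.
\end{assumption}

\begin{assumption}[Regression classes]\label{as:class}
For $t<T$, $\F_t$ is a set of measurable functions $\X_t\to[-1,1]$ that is compact in the supremum norm, contains the constants in $[-1,1]$, and is closed under multiplication by numbers in $[0,1]$.
\end{assumption}

Both assumptions are in force for the rest of the paper.

\begin{definition}[Minimax regret]
Consider all problems with the given covariate law such that $\log|W_t|\le p$ and $|Q_t|\le4$ for all $t$, and $m_t(z,\cdot)\in\F_t$ for all $t<T$ and $z\in W_t$. A method is any nonanticipative, possibly randomized, rule that knows the costs, the feasible sets, the classes, the covariate law, and the data. We let $R_N$ be the infimum over methods of the supremum over problems of $\sum_t\E\Delta_t$. We define $R_N^0(x_0)$ in the same way from $\E[\Delta_0\mid X_0=x_0]$.
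\end{definition}

Let $\mathcal D_t=\{(f-f')/2: f,f'\in\F_t\}$. This class also satisfies Assumption \ref{as:class}, and it equals $\F_t$ when $\F_t$ is convex and symmetric. For functions on $\X_t$, $\|\cdot\|$ is the norm of $L^2(\mu_t)$, and integrals are with respect to $\mu_t$.

\begin{definition}[Error recursion]
For $\eta>0$, let $e_T^\eta=0$ and
\begin{equation}\label{eq:rec}
e_t^\eta(x)=\max\Big\{F(x): F\in\mathcal D_t,\ \ \big\|\big(|F|-P_te^\eta_{t+1}\big)_+\big\|\le\eta\Big\}.
\end{equation}
\end{definition}

The constraint says that $F$ is the sum of two parts: one that an error at the next stage could explain, and one that is lost in the sampling noise. We drop the superscript when $\eta$ is clear.

\begin{definition}[Homogeneous setting]
The setting is \emph{homogeneous} if $(\X_t,\mu_t,\F_t)=(\X,\mu,\F)$ for all $t<T$, the class $\F$ is convex and symmetric, and some group acts transitively on $\X$ while preserving $\mu$ and $\F$. The kernels $P_t$ are otherwise arbitrary.
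\end{definition}

In a homogeneous setting, $e_t$ is the constant $\Phi^{T-t}(0)$, where the power denotes iteration of
\begin{equation}\label{eq:phi}
\Phi(\alpha)=\max\{\|F\|_\infty: F\in\F,\ \|(|F|-\alpha)_+\|\le\eta\}.
\end{equation}
The function $\Phi$ is nondecreasing, and the constants give $\Phi(\alpha)\ge\min\{1,\alpha+\eta\}$. It is also concave, because we may replace $\|F\|_\infty$ by $F(x)$ for any fixed $x$ and the constraint is jointly convex in $(F,\alpha)$.

We will discretize the covariates. Put $\omega=1/(8T\sqrt N)$. Fix a measurable partition of each $\X_t$, $t<T$, into at most $J$ \emph{cells}, so that each cell has measure at most $1/N$ and every $f\in\F_t$ varies by at most $\omega$ on it. Such partitions exist by our assumptions, and $J\ge N$. For Lipschitz functions of $d$ bounded covariates, we may take $\log J=O(d\log(TN))$. We fix a point $x_u$ in each cell $u$.

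Two observations will be used repeatedly. Let $\eta\ge N^{-1/2}$ and $t<T$.
\begin{enumerate}
\item We have $e_t\ge N^{-1/2}=8T\omega$, and $e_t$ varies by at most $\omega$ on each cell.
\item We have $e_t^{\eta}\le e_t^{\lambda\eta}\le\lambda e_t^\eta$ for $\lambda\ge1$. Indeed, by backward induction, if $F$ is feasible in (\ref{eq:rec}) for $\lambda\eta$, then $F/\lambda$ is feasible for $\eta$.
\end{enumerate}

\subsection{Notation}
Table \ref{tbl} lists the main symbols. The letters $c$ and $C$ denote positive absolute constants.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
$Q_t$, $m_t$ & Value function and conditional cost-to-go function \\
$p$ & Bound on the logarithm of the number of decisions at a stage \\
$\F_t$, $\mathcal D_t$ & Regression class and its half-differences \\
$\omega$, $J$ & Resolution of the cells and bound on their number \\
\hline
$e_t^\eta$, $\Phi$ & Error recursion and its homogeneous form \\
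$R_N$, $R_N^0(x_0)$ & Minimax policy regret and minimax first-stage regret \\
\hline
\end{tabular}
\caption{Main symbols.}\label{tbl}
\end{table}

\section{Finite Sample Guarantees}\label{sec:upper}
If every $\F_t$ is convex and symmetric, let $H=\log J$. Otherwise, fix $\omega$-nets $\mathcal N_t\subset\F_t$ in the supremum norm and let $H=2\max_t\log|\mathcal N_t|$. Define
\[
\ell=p+H+\log(4TN),\qquad \eta_+=23\sqrt{\ell/N}.
\]

\begin{theorem}\label{thm:upper}
Let $\eta=\eta_+$. There are estimates $\hat m_t$ such that, with probability at least $1-1/N$,
\[
|\hat m_t(z,x)-m_t(z,x)|\le 2e_t(x)\qquad\text{for all }t,z,x.
\]
Consequently, $R_N^0(x_0)\le8e_0(x_0)$ and $R_N\le8\sum_{t<T}\E e_t(X_t)$. For convex symmetric classes, $\hat m_t$ is the weighted sum (\ref{eq:saa}), clipped to $[-1,1]$, and the weights do not depend on the costs or on the observed $Y$'s.
\end{theorem}

The weights may be negative. We prove the theorem with two lemmas. The first identifies $e_t$ as the best sum of bias, inherited error, and noise that a weight function can achieve.

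\begin{lemma}\label{lem:dual}
If $\F_t$ is convex and symmetric, then $e_t(x)=\inf_{k\in L^2(\mu_t)}B_t(x,k)$, where
\[
B_t(x,k)=\max_{f\in\F_t}\Big|f(x)-\int kf\Big|+\int|k|\,P_te_{t+1}+\eta\|k\|.
\]
\end{lemma}
\begin{proof}
The norm constraint in (\ref{eq:rec}) describes the closed convex set $\{\gamma+r:|\gamma|\le P_te_{t+1},\ \|r\|\le\eta\}$ in $L^2(\mu_t)$. Its support function is $\int|k|P_te_{t+1}+\eta\|k\|$. Hence
\[
e_t(x)=\max_{f\in\F_t}\inf_k\Big\{f(x)-\int kf+\int|k|P_te_{t+1}+\eta\|k\|\Big\}.
\]
The expression is continuous, affine in $f$, and convex in $k$, and $\F_t$ is compact and convex. The minimax theorem \citep{sion} lets us exchange the two operations. Symmetry supplies the absolute value.
\end{proof}

Let $\epsilon=\sqrt{\ell/N}$. For $k\in L^2(\mu_t)$, put $\tilde k=k\one\{|k|\le\|k\|/\epsilon\}$ and
\[
\hat A_t(k,z)=\frac1N\sum_{i=1}^N\tilde k(X_t^i)\,\hat Q_{t+1}(z;\xi_{t+1}^i).
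\]
The second lemma allows $\hat m_{t+1}$ to depend on the data in any way, so the same paths can serve at all stages.

\begin{lemma}\label{lem:conc}
For each $t$, fix a set $\mathcal K_t\subset L^2(\mu_t)$ with at most $e^H$ elements and a measurable $\bar e_{t+1}:\X_{t+1}\to[0,2]$. With probability at least $1-1/N$, the following holds for all $t<T$. If $|\hat m_{t+1}(z,x)-m_{t+1}(z,x)|\le\bar e_{t+1}(x)$ for all $z$ and $x$, then
\[
\Big|\hat A_t(k,z)-\int k\,m_t(z,\cdot)\Big|\le\int|k|\,P_t\bar e_{t+1}+\eta_+\|k\|\qquad\text{for all }k\in\mathcal K_t,\ z\in W_t.
\]
\end{lemma}
\begin{proof}
For a fixed function $\phi$ with $|\phi|\le4$, the variable $\tilde k(X_t)\phi(X_t,\xi_{t+1})$ has variance at most $16\|k\|^2$ and is within $8\|k\|/\epsilon$ of its mean. By Bernstein's inequality, its sample mean is within $(4\sqrt2+16/3)\epsilon\|k\|\le11\epsilon\|k\|$ of its mean, except with probability $2e^{-\ell}$. Apply this to $\phi=Q_{t+1}(z;\xi_{t+1})$ for each $z$, and to $\phi=\sign(k(X_t))\bar e_{t+1}(X_{t+1})$. The total failure probability is at most $2Te^H(e^p+1)e^{-\ell}\le1/N$.

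The hypothesis gives $|\hat Q_{t+1}-Q_{t+1}|\le\bar e_{t+1}$. Replacing $\hat Q_{t+1}$ by $Q_{t+1}$ therefore changes $\hat A_t(k,z)$ by at most $\int|k|P_t\bar e_{t+1}+11\epsilon\|k\|$. The resulting average is within $11\epsilon\|k\|$ of $\int\tilde k\,m_t(z,\cdot)$. Finally, $|m_t|\le1$ and $\int|k-\tilde k|\le\epsilon\|k\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\lambda_t=(1+\frac3{8T})^{T-t}<2$ and $\bar e_t=\lambda_te_t$. We show by backward induction that $|\hat m_t-m_t|\le\bar e_t$ on the event of Lemma \ref{lem:conc}.

\emph{Convex symmetric classes.} By Lemma \ref{lem:dual}, each cell $u$ has a function $k_u$ with $B_t(x_u,k_u)\le e_t(x_u)+\omega$. These functions form $\mathcal K_t$. For $x\in u$, use the weights $w_i^t(x)=\tilde k_u(X_t^i)/N$. Clipping cannot increase the error, so Lemma \ref{lem:conc} gives
\[
|\hat m_t(z,x)-m_t(z,x)|\le\lambda_{t+1}B_t(x,k_u)\le\lambda_{t+1}(e_t(x)+3\omega)\le\lambda_te_t(x).
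\]

\emph{General classes.} For $f,f'\in\mathcal N_t$, put $F=(f-f')/2$ and
\[
k_{ff'}=\sign(F)\,(|F|-P_t\bar e_{t+1}-\omega)_+ .
\]
These functions form $\mathcal K_t$. Call $f$ and $f'$ \emph{separated} if $\|k_{ff'}\|>\eta$. For a given $z$, say that $f$ \emph{beats} $f'$ if $\hat A_t(k_{ff'},z)>\int k_{ff'}(f+f')/2$. A \emph{survivor} is an element that beats every element separated from it. Since $k_{f'f}=-k_{ff'}$, no two survivors are separated. Let $\hat m_t(z,x)$ be the midpoint of the range of the survivors at $x$, or $0$ if there are none.

Let $f\in\mathcal N_t$ be within $\omega$ of $m_t(z,\cdot)$. For $k=k_{ff'}$, Lemma \ref{lem:conc} gives
\[
\hat A_t(k,z)-\int k\,\frac{f+f'}2\ \ge\ \int kF-\int|k|(P_t\bar e_{t+1}+\omega)-\eta\|k\|=\|k\|^2-\eta\|k\|.
\]
Thus $f$ survives. The half-difference $F$ of any two survivors has $\|(|F|-P_t\bar e_{t+1})_+\|\le\eta+\omega$, so $F/\lambda'$ is feasible in (\ref{eq:rec}) for $\lambda'=\lambda_{t+1}(1+\frac1{8T})$. The error at $x$ is therefore at most $\lambda'e_t(x)+\omega\le\lambda_te_t(x)$.

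In both cases $\Delta_T=0$ and $\Delta_t\le2\max_z|\hat m_t(z,X_t)-m_t(z,X_t)|$. This is at most $4e_t(X_t)$ on the event above, and at most $4$ otherwise. Since $1/N\le e_t$, the regret bounds follow.
\end{proof}

\section{Minimax Optimality}\label{sec:lower}
The proof of Theorem \ref{thm:upper} assumes the worst about the error inherited at every stage. One might expect a method that uses whole paths, for instance by backtesting policies, to do much better. Our main result shows that it cannot.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item If $p\ge32T\log(TJ)$ and $\eta=\sqrt{p/(32TN)}$, then
\[
R_N^0(x_0)\ge\tfrac34e_0(x_0),\qquad R_N\ge\tfrac34\sum_{t<T}\E e_t(X_t).
\]
\item In a homogeneous setting, if $p\ge32\log_2(N)\log(TJ)$ and $\eta=\min\{\frac12,\sqrt{p/(32N\log_2N)}\}$, then
\[
R_N^0(x_0)\ge\tfrac16\Phi^{\lceil T/28\rceil}(0),\qquad R_N\ge\tfrac16\sum_{n=1}^T\Phi^{\lceil n/28\rceil}(0).
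\]
\end{enumerate}
\end{theorem}

The hard problems work as follows. In each cell, one of many decisions is good. The regression model forces this decision to differ from the others at covariates outside the cell, where the learner has data. We place most of that difference in the value of the state reached next. That value depends, in turn, on whether one of many decisions is good, and so on. Each level thus passes on the part of the signal that the learner could otherwise detect.

The following definition records what the construction needs.

\begin{definition}[Ladder]
A \emph{ladder} of depth $D$ at level $\eta$ is a family of measurable functions $h_t^j:\X_t\to[0,1]$, for $0\le j\le D$ and $0\le t\le T$, with $h^0_t=h_T^j=0$ and the following property. For each $j\ge1$ and $t<T$ there is an index $j'<j$, and for each cell $u$ there are measurable functions $b,\psi,f,\gamma$ on $\X_t$, such that:
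\begin{enumerate}
\item[(L1)] All four functions $b\pm\psi\pm f$ lie in $\F_t$. Also $\psi\ge0$, and $\psi=0$ if $j=D$.
\item[(L2)] On $u$, we have $f\ge0$ and $\psi+f\ge h_t^j$.
\item[(L3)] Everywhere, $\psi/P_th^j_{t+1}+|\gamma|/P_th^{j'}_{t+1}\le1$, with the convention $0/0=0$.
\item[(L4)] We have $|f-\gamma|\le1$ and $\|f-\gamma\|\le\eta$.
\end{enumerate}
\end{definition}

Note that (L1) implies $|b|\le1$ and $\psi+|f|\le1$.

For positive probability distributions $L,L'$ on a finite set, let
\[
\kappa(L,L')=\max\Big\{\sum L^2/L',\ \sum L'^2/L\Big\}.
\]
This quantity is symmetric, and it is submultiplicative over independent components. We first show that a large difference becomes a small one when its position is unknown.

\begin{lemma}\label{lem:hide}
Suppose $\kappa(L^-,L^+)\le K$ and $M\ge4$. Draw $a^*$ uniformly from $\{1,\ldots,M\}$. Then draw $M$ independent blocks, with block $a^*$ from $L^-$ and the others from $L^+$. Let $\bar L$ be the law of the blocks. Then $\kappa(\bar L,(L^+)^{\otimes M})\le1+18K^2/M$, and any guess of $a^*$ from the blocks is correct with probability at most $\sqrt{K/M}$.
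\end{lemma}
\begin{proof}
Take expectations under $(L^+)^{\otimes M}$. Let $\Lambda_a$ be the ratio $L^-/L^+$ on block $a$, and let $\bar\Lambda$ be the average of these ratios. Then $\bar\Lambda$ is the density of $\bar L$. We have $\E\Lambda_a=1$, $\E\Lambda_a^2\le K$, and $\E\Lambda_a^{-1}\le K$, so $\E\bar\Lambda^2\le1+K/M$.

The identity $1/y=2-y+(y-1)^2/y$ gives
\[
\E\bar\Lambda^{-1}\le1+2K/M+\E\big[\bar\Lambda^{-1}\one\{\bar\Lambda<1/2\}\big].
\]
By convexity, symmetry, and Chebyshev's inequality, the last term is at most
\[
\E\Lambda_1^{-1}\cdot P\Big(\sum_{a\ge2}\Lambda_a<M/2\Big)\le K\cdot\frac{(M-1)K}{(M/2-1)^2}\le\frac{16K^2}M.
\]
Finally, the best guess succeeds with probability $\E\max_a\Lambda_a/M\le\sqrt{MK}/M$.
\end{proof}

\begin{lemma}\label{lem:embed}
Suppose there is a ladder of depth $D\le TJ$ at level $\eta\ge N^{-1/2}$, and suppose $p\ge32D\max\{N\eta^2,\log(TJ)\}$. Then $R_N^0(x_0)\ge h_0^D(x_0)$ and $R_N\ge\sum_{t<T}\E h_t^D(X_t)$.
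\end{lemma}
\begin{proof}
Put $K=16(TJ)^2e^{3N\eta^2}$ and $M=\lceil36TJK^2\rceil$. For $j\ge1$ and $t<T$, define $\bar h_t^j$ to equal $\psi+f$ on each cell, using the functions attached to that cell. Otherwise let $\bar h_t^j=0$. Since $h\le\bar h\le1$, (L3) also holds with $\bar h$. For $j=D$, redefine $\gamma$ to be zero on its own cell $u$. In all cases $r=f-\gamma$ now satisfies $|r|\le1$ and $\|r\|^2\le\eta^2+1/N\le2\eta^2$.

\medskip\noindent\emph{Step 1: Nodes, decisions, and signs.}
For each $t$ there is a \emph{root} $o_t$, which is a node of type $D$ that is active only at stage $t$. A node $v$ of type $j$ that is active at stage $t<T$ offers the decisions $z=(v,t,u,a)$, where $u$ is a cell and $1\le a\le M$. The decision inherits $j',b,\psi,f,\gamma,r$ from $(j,t,u)$. If $j'\ge1$, it has two \emph{children} $z^+$ and $z^-$. These are new nodes of type $j'$, active at all stages after $t$.

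Let $W_t$ be the set of decisions offered at stage $t<T$, and let $W_T$ be a single point. A node offers at most $TJM$ decisions, and types decrease from parent to child. Therefore
\[
\log|W_t|\le\log T+D\log(2TJM)\le D\big(6N\eta^2+7\log(TJ)+10\big)\le p .
\]

Nodes and decisions carry hidden signs $\sigma\in\{\pm1\}$, drawn from the following prior. Roots have sign $-1$. If $\sigma_v=+1$, every decision of $v$ has sign $+1$. If $\sigma_v=-1$, then, independently for each $(t,u)$, one uniformly chosen index $a$ has sign $-1$ and the others have sign $+1$. The children of $z$ have signs $\sigma_{z^+}=\sigma_z$ and $\sigma_{z^-}=-\sigma_z$.

\medskip\noindent\emph{Step 2: The problem and its value functions.}
Given $X_t=x$, the vector $Y_{t+1}$ consists of $x$ and, for every $z=(v,t,u,a)\in W_t$, a \emph{shock} $S_z$ and a \emph{destination} $V_z$. These are independent of each other and of $X_{t+1}$. The shock takes the values $\pm2$ and has mean $\sigma_zr(x)$. The destination is
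\[
V_z=\begin{cases}
v,&\text{with probability }\psi(x)/P_t\bar h^j_{t+1}(x),\\
z^{\sign\gamma(x)},&\text{with probability }|\gamma(x)|/P_t\bar h^{j'}_{t+1}(x),\\
o_{t+1},&\text{otherwise.}
\end{cases}
\]
The feasible decisions at stage $0$ are those of $o_0$. At stage $0<t<T$ they are those that $V_{z_{t-1}}$ offers at that stage. The cost of $z=(v,t,u,a)$ is
\[
g_t=b_{z_{t-1}}(X_{t-1})+S_{z_{t-1}}-b_z(X_t)+(2T+2)\one\{X_t\notin u\}+\bar h_t^D(X_t)\one\{v=o_t\},
\]
where $b_z$ is the function $b$ inherited by $z$. The first two terms are absent at $t=0$, and the last three are absent at $t=T$. Only the laws of the shocks depend on the signs.

We claim that
\begin{align}
m_t(z,\cdot)&=b+\sigma_v\psi+\sigma_zf,\label{eq:m}\\
Q_t(z_{t-1};\xi_t)&=b_{z_{t-1}}(X_{t-1})+S_{z_{t-1}}+\sigma_v\bar h_t^j(X_t)\one\{v\ne o_t\},\label{eq:q}
\end{align}
where in (\ref{eq:q}) $v$ is the current node and $j$ is its type. Equation (\ref{eq:q}) holds at $t=T$. If it holds at $t+1$, taking conditional expectations gives $m_t(z,\cdot)=b+\sigma_zr+\sigma_v\psi+\sigma_z\gamma$, which is (\ref{eq:m}). The penalty makes it optimal to choose the cell containing $X_t$. On that cell $f\ge0$, and $\min_a\sigma_{(v,t,u,a)}=\sigma_v$, so the minimum of $\sigma_v\psi+\sigma_zf$ is $\sigma_v\bar h^j_t$. At a root this cancels the last term of the cost. This proves (\ref{eq:q}) at $t$.

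Thus $|Q_t|\le4$ and, by (L1), $m_t(z,\cdot)\in\F_t$. Every draw from the prior is a problem in our class.

\medskip\noindent\emph{Step 3: The data conceal the signs.}
Condition on the training covariates. The two possible laws of the $N$ training shocks of a stage-$t$ decision have
\[
\kappa=\prod_{i=1}^N\Big(1+\frac{r(X_t^i)^2}{1-r(X_t^i)^2/4}\Big).
\]
The mean of this product is at most $(1+\frac43\|r\|^2)^N\le e^{3N\eta^2}$. There are at most $DTJ\le(TJ)^2$ functions $r$. By Markov's inequality, all the products are at most $K/4$ on an event $G$ of probability at least $3/4$. We work on $G$.

For a decision $z$, let $L_z^\pm$ be the law of the training shocks of $z$ and of all its descendants, given $\sigma_z=\pm1$ and averaged over the prior. Define $L_v^\pm$ for a node in the same way. We show by induction on the type that
\[
\kappa(L_z^-,L_z^+)\le K,\qquad\kappa(L_v^-,L_v^+)\le2 .
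\]
Given $\sigma_z$, the shocks of $z$ and those below its two children, if it has any, are independent. The first quantity is therefore at most $(K/4)\cdot2\cdot2$. The laws $L_v^\pm$ are products over at most $TJ$ pairs $(t,u)$, and each pair of factors has the form in Lemma \ref{lem:hide}. The second quantity is therefore at most $(1+18K^2/M)^{TJ}\le e^{1/2}$.

\medskip\noindent\emph{Step 4: Regret.}
Consider the new path. Let $a_t^*$ be the index with sign $-1$ at the root $o_t$ in the cell containing $X_t$. Let $a_t$ be the index in the method's decision at stage $t$. Then, almost surely,
\begin{equation}\label{eq:path}
\sum_t\Delta_t\ge\sum_{t<T}2h_t^D(X_t)\one\{a_t\ne a_t^*\}.
\end{equation}
Indeed, choosing a wrong cell even once loses at least $2T$. If the method never does so, it moves from root to root, because $\psi=\gamma=0$ on the chosen cell. In that case $\Delta_t=2\bar h^D_t(X_t)\one\{a_t\ne a_t^*\}$ by (\ref{eq:m}).

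Now condition also on $X_0,\ldots,X_t$. Consider $a_t^*$ together with the training shocks at and below the $M$ decisions of $o_t$ in the current cell. These are independent of everything else observed by stage $t$. This is because destinations do not depend on signs, other cells and other roots have independent signs, and the shocks seen on the new path descend from earlier roots. On $G$, Lemma \ref{lem:hide} gives $P(a_t=a_t^*)\le\sqrt{K/M}\le1/6$.

Each term of (\ref{eq:path}) thus has expectation at least $2\cdot\frac34\cdot\frac56\,\E h_t^D(X_t)\ge\E h_t^D(X_t)$. The worst-case regret is at least its average under the prior, which proves the bound on $R_N$. The same argument applies, given $X_0=x_0$, to $\Delta_0\ge2h_0^D(x_0)\one\{a_0\ne a_0^*\}$.
\end{proof}

It remains to construct ladders. The first uses a new type at every stage. The second accumulates signal in one node by means of $\psi$, and it needs a new type only when the signal doubles.

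\begin{proof}[Proof of Theorem \ref{thm:lower}, part 1]
Let $\theta_t=(1-\frac1{4T})^{T-t}\ge\frac34$. Take $D=T$, $j'=j-1$, and $\psi=0$. If $j<T-t$, let $h_t^j$ and the associated functions be zero. Otherwise let $h_t^j=\theta_te_t$.

In the latter case, let $(f_1-f_2)/2$, with $f_1,f_2\in\F_t$, attain the maximum in (\ref{eq:rec}) at $x_u$. Put
\[
b=\theta_{t+1}(f_1+f_2)/2,\qquad f=\theta_{t+1}(f_1-f_2)/2,
\]
and let $\gamma$ be $f$ clipped at $\pm\theta_{t+1}P_te_{t+1}$. Conditions (L1), (L3), and (L4) hold by construction. On $u$ we have $f\ge\theta_{t+1}(e_t-2\omega)\ge\theta_te_t$, which is (L2). Now apply Lemma \ref{lem:embed}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}, part 2]
We take $b=0$ and make each $h_t^j$ a constant. Let $\Psi=\Phi-\omega$. Since $\Psi\ge(1-\frac1{8T})\Phi$ and $\Phi$ is concave and nondecreasing,
\begin{equation}\label{eq:psi}
\Psi^n(0)\ge\tfrac78\Phi^n(0)\qquad\text{for }n\le T.
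\end{equation}
Suppose $h^{j'}_{t+1}=\beta$, and put $\delta=\Psi(\beta)-\beta$. For a cell $u$, let $F$ be feasible in (\ref{eq:phi}) for $\beta$, with $F(x_u)=\Phi(\beta)$. Then $|F|\le\Phi(\beta)$ everywhere and $F\ge\beta+\delta$ on $u$. We use three moves to define $h_t^j$.
\begin{itemize}
\item \emph{Start.} Take $\psi=0$ and $f=F$, and let $\gamma$ be $F$ clipped at $\pm\beta$. This permits $h_t^j=\Psi(\beta)$.
\item \emph{Wait.} Take $\psi=h^j_{t+1}$ and $f=\gamma=0$. This permits $h_t^j=h_{t+1}^j$.
\item \emph{Grow.} Suppose $\beta\le\frac16$, $\delta<\beta$, and $\alpha=h^j_{t+1}\in[\beta,2\beta]$. Take
\[
q=\frac{\Phi(\beta)-F}{5\beta},\qquad\psi=\alpha(1-q),\qquad f=\frac{F-\beta}5,\qquad\gamma=\min\{f,0\}.
\]
This permits $h_t^j=\min\{2\beta,\alpha+\delta/7\}$.
\end{itemize}
Only the last move needs checking. We have $\delta\ge\eta-\omega\ge7\omega$, so $\Phi(\beta)\le\frac{15}7\beta$ and $0\le q\le1$. Each function $\pm\psi\pm f$ equals $c_1F+c_2$ with $|c_1|\le\frac35$ and $|c_2|\le\frac{11}5\beta\le\frac25$, so (L1) follows from convexity. On $u$ we have $f\ge0$ and $\psi+f\ge\alpha-\frac25\omega+\frac15\delta\ge\alpha+\delta/7$, which is (L2). The inequality $|\gamma|\le q\beta$ gives (L3), and $f-\gamma=(F-\beta)_+/5$ gives (L4).

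We now proceed backward from stage $T$ in epochs, with $\beta_0=0$. Epoch $j$ takes place if $\beta=\beta_{j-1}\le\frac16$. It builds $h^j$, using $j'=j-1$, and begins with Start. If $\delta\ge\beta$, it ends at once, with $\beta_j=\Psi(\beta)$. Otherwise it applies Grow until the value $\beta_j=2\beta$ is reached. Outside its own epoch, $h^j$ uses Wait. We define the whole schedule in this way and use its first $T$ steps. Since $\beta_1\ge\frac78\eta$ and $\beta_j\ge2\beta_{j-1}$, there are at most $\log_2(1/\eta)\le\frac12\log_2N$ epochs.

We claim that each epoch has an integer $n_j\ge1$ such that the epoch lasts at most $28n_j$ steps and $\Psi^{n_j}(\beta_{j-1})\le\beta_j$. If $\delta\ge\beta$, take $n_j=1$. Otherwise the epoch lasts $1+\lceil7(\beta-\delta)/\delta\rceil\le7\beta/\delta$ steps. The function $\Psi(\alpha)-\alpha$ is concave and positive at $0$, so it is at most $2\delta$ on $[\beta,2\beta]$. Hence $n_j=\max\{1,\lfloor\beta/(2\delta)\rfloor\}\ge\beta/(4\delta)$ has both properties. It follows that $\beta_j\ge\Psi^{n_1+\cdots+n_j}(0)$.

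Finally, let $D$ be one more than the number of epochs, so that $D\le\log_2N$. At stage $t=T-n$, let $j$ be the number of epochs completed in $n-1$ steps. Define $h_t^D=\Psi(\beta_j)$ by Start, with $j'=j$. If $\beta_j>\frac16$, then $h_t^D\ge\frac16$. Otherwise the first $j+1$ epochs last at least $n$ steps, and (\ref{eq:psi}) gives
\[
h_t^D\ge\tfrac12\beta_{j+1}\ge\tfrac12\Psi^{\lceil n/28\rceil}(0)\ge\tfrac7{16}\Phi^{\lceil n/28\rceil}(0).
\]
In both cases $h_t^D\ge\frac16\Phi^{\lceil n/28\rceil}(0)$. Lemma \ref{lem:embed} completes the proof.
\end{proof}

\section{Nonnegative Weight Functions}\label{sec:positive}
The weights of \citet{bm} are nonnegative, whereas those of Theorem \ref{thm:upper} need not be. In this section, we show that this freedom does little to extend the horizon that can be handled. For a class $\F$ and a covariate law $\mu$, define
\[
\rho_\eta(x)=\inf\Big\{\max_{f\in\F}\Big|f(x)-\int kf\Big|+\eta\|k\|\ :\ k\ge0,\ \int k=1\Big\},\qquad\rho_\eta=\int\rho_\eta(x)\,d\mu(x).
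\]
This is the best sum of bias and noise that an average with nonnegative weights can achieve in a single prediction.

\begin{theorem}\label{thm:positive}
Suppose $(\X_t,\mu_t,\F_t)=(\X,\mu,\F)$ for $t<T$, with $\F$ convex and symmetric. Suppose also that the covariates are independent across stages or that the setting is homogeneous.
\begin{enumerate}
\item For $0<\eta\le1$ and $t<T$,
\[
\min\big\{\tfrac12,\ \eta\, e^{(T-t-1)\rho_\eta/6}\big\}\le\E e_t^\eta(X_t)\le(T-t)\rho_\eta .
\]
\item Clipped weighted SAA with nonnegative weights achieves $\E\Delta_0\le8T\rho_{\eta_+}$.
\item In a homogeneous setting, suppose $\eta_+\le1$ and $p\ge32\log_2(N)\log(TJ)$. If
\[
T\ge C(\log N)^{3/2}/\rho_{\eta_+},
\]
then $R_N^0(x_0)\ge1/12$ for every $x_0$.
\end{enumerate}
\end{theorem}

Nonnegative weights therefore succeed when $T\rho_{\eta_+}$ is small. Once $T\rho_{\eta_+}$ exceeds a logarithmic factor, every method fails.

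\begin{proof}
Under either hypothesis, $P_te_{t+1}$ is the constant $\E e_{t+1}(X_{t+1})$. Restricting Lemma \ref{lem:dual} to densities $k$ gives the upper bound in part 1.

For the lower bound, fix $x$. By the minimax theorem, some $f\in\F$ satisfies $f(x)-\int kf+\eta\|k\|\ge\rho_\eta(x)$ for every density $k$. Put $\tau=f(x)-\rho_\eta(x)$. Choosing $k$ proportional to $(f-\tau)_+$, if this is nonzero, shows that $\|(f-\tau)_+\|\le\eta$. In particular, $-2\le\tau\le1$. Let $\alpha=\min\{\frac12,\E e_{t+1}(X_{t+1})\}$ and
\[
F=\alpha+\tfrac\alpha3(f-\tau).
\]
Then $F\ge0$. Also $F\in\F$, because $\frac\alpha3+\alpha(1-\frac\tau3)\le2\alpha\le1$. Since $\|(F-\alpha)_+\|\le\eta$, we obtain $e_t(x)\ge\alpha(1+\rho_\eta(x)/3)$. We integrate over $x$ and iterate from $e_{T-1}\ge\eta$. The choice $k=1$ shows that $\rho_\eta\le3$, so $1+\rho_\eta/3\ge e^{\rho_\eta/6}$. This proves part 1.

For part 2, take $\eta=\eta_+$ and let $k_u$ be a density that is within $\omega$ of optimal for $\rho_\eta(x_u)$. The induction in the proof of Theorem \ref{thm:upper} then holds with
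\[
\bar e_t(x)=\min\{2,\ \rho_\eta(x)+3\omega+(T-t-1)(\rho_\eta+3\omega)\},\qquad\bar e_T=0 .
\]
Since $\rho_\eta\ge\eta$, we get $\E\Delta_0\le2T(\rho_\eta+3\omega)+4/N\le8T\rho_\eta$.

For part 3, take $\eta$ as in part 2 of Theorem \ref{thm:lower}. Then $\eta\ge N^{-1/2}$ and $\eta\le\eta_+\le C\eta\sqrt{\log N}$, so $\rho_\eta\ge c\rho_{\eta_+}/\sqrt{\log N}$. Part 1 now gives $\Phi^{\lceil T/28\rceil}(0)\ge\frac12$, and Theorem \ref{thm:lower} gives the result.
\end{proof}

\section{Examples}\label{sec:examples}
In this section, we evaluate the recursion for three classes. The marginals $\mu_t$ are uniform, and the dependence of the covariates over time is otherwise arbitrary. The first two settings are homogeneous, and a grid gives $\log J\le Cd\log(TN)$ in both.

\subsection{Lipschitz Functions}
We begin with the hypothesis of \citet{bm}. Let $\X$ be the torus $\R^d/\mathbb Z^d$ with the supremum distance, and let $\F$ consist of the $1$-Lipschitz functions bounded by $1$.

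\begin{corollary}
Suppose $p\ge Cd\log^2(TN)$, and let $\varepsilon=(p/N)^{1/(d+2)}$. Up to a factor $C(\log N)^{1/(d+2)}$, $R_N^0(x_0)$ equals $\min\{1,T\varepsilon\}$ and $R_N$ equals $\min\{T,T^2\varepsilon\}$.
\end{corollary}
\begin{proof}
If $|F(x)|=\alpha+\delta$ with $\delta>0$, then $|F|\ge\alpha+\delta/2$ on a ball of measure $\delta^d$. Feasibility in (\ref{eq:phi}) therefore requires $\delta\le2\eta^{2/(d+2)}$. Conversely, $\min\{1,\alpha+(\delta-\operatorname{dist}(\cdot,x))_+\}$ is feasible for $\delta=\frac12\eta^{2/(d+2)}$. Thus $\Phi^n(0)$ is within a factor $2$ of $\min\{1,n\eta^{2/(d+2)}\}$. Apply Theorem \ref{thm:upper} and part 2 of Theorem \ref{thm:lower}.
\end{proof}

The linear growth in $T$ found by \citet{bm} is thus optimal for the first decision, and it cannot be extended to the whole policy.

Nearest neighbor weights attain both rates without knowledge of the covariate law. To see this, let the cells be cubes of side at most $\omega$, suppose $\ell\le N$, and average over the $k=\lceil\ell^{d/(d+2)}N^{2/(d+2)}\rceil$ neighbors of $x_u$. By the Chernoff bound, they lie within $(8k/N)^{1/d}$ of $x_u$. By Hoeffding's inequality, conditional on the stage-$t$ covariates, the average of $Q_{t+1}(z;\xi^i_{t+1})-m_t(z,X_t^i)$ is at most $\sqrt{32\ell/k}$ in absolute value. Both statements hold for all $t,u,z$ with probability at least $1-1/N$. Each stage then adds $O(\varepsilon)$ to the uniform error.

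\subsection{Linear Functions}
Let $\X$ be the unit sphere in $\R^d$, $d\ge2$, and let $\F$ consist of the affine functions bounded by $1$. Define
\[
\Gamma(n,d)=\min\{n,d\}\,\log\Big(1+\frac{\max\{n,d\}}{\min\{n,d\}}\Big).
\]

\begin{corollary}
If $p\ge Cd\log^2(TN)$, then
\[
c\min\Big\{1,\ e^{c\Gamma(T,d)}\sqrt{\frac p{N\log N}}\Big\}\le R_N^0(x_0)\le e^{C\Gamma(T,d)}\sqrt{\frac pN}.
\]
\end{corollary}

For instance, take $T=d$ and $p=Cd^3$. Every regression in (\ref{eq:dp}) is then a well-specified linear regression with a well-conditioned design and bounded responses. Nevertheless, every method has constant worst-case regret when $N\le e^{cd}$.

\begin{proof}
Let $\pi(s)=\mu(|x_1|>s)$. Since $1-x_1^2$ has the Beta$(\frac{d-1}2,\frac12)$ law, we have the standard estimates
\[
(2d)^{-1/2}(1-s^2)^{(d-1)/2}\le\pi(s)\le(1-s^2)^{(d-1)/2}.
\]
Write $\Gamma=\Gamma(n,d)$. We show that
\begin{equation}\label{eq:lin}
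\min\{1,\eta e^{\Gamma/16}\}\le\Phi^n(0)\le\eta e^{C\Gamma}.
\end{equation}

Any $F\in\F$ has $|F|\ge s\|F\|_\infty$ on a cap of measure $\pi(s)/2$. Hence $\Phi(\alpha)\le(\alpha+\eta\sqrt{2/\pi(s)})/s$. With $s^2=n/(n+d)$, this gives
\[
\Phi^n(0)\le\eta\, n\,(8d)^{1/4}(1+d/n)^{n/2}(1+n/d)^{d/4}\le\eta e^{C\Gamma},
\]
where we used $\Gamma\ge\log(1+\max\{n,d\})$ and $\Gamma\ge\min\{n,d\}\log2$.

For $n=1$, the lower bound follows from $F=\min\{1,\eta\sqrt d\}\,x_1$. For $n\ge2$, put $n'=n-1$, $d'=d-1$, and $s^2=\sqrt{n'}/(\sqrt{n'}+\sqrt{d'})$. Let $a=\min\{n',d'\}$ and $y=\max\{n',d'\}/a$. By Bernoulli's inequality, both $n'\log(1+\sqrt{d'/n'})$ and $d'\log(1+\sqrt{n'/d'})$ are at least $a\log(1+\sqrt y)\ge\Gamma/4$. Therefore $s^{n-1}$ and $\sqrt{\pi(s)}$ are at most $e^{-\Gamma/16}$.

Let $A=\min\{1,\eta e^{\Gamma/16}\}$. For $\alpha\le A$, the function $F=\alpha x_1$ has $\|(|F|-s\alpha)_+\|\le A\sqrt{\pi(s)}\le\eta$, so $\Phi(s\alpha)\ge\alpha$. Also $\Phi(0)\ge\min\{1,\eta\}\ge s^{n-1}A$. Thus $\Phi^n(0)\ge A$, which proves (\ref{eq:lin}).

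The function $\Gamma$ is nondecreasing in both arguments and homogeneous of degree one, so $\Gamma(\lceil T/28\rceil,d)\ge\Gamma(T,d)/28$. Apply Theorem \ref{thm:upper} and part 2 of Theorem \ref{thm:lower}.
\end{proof}

\subsection{Regression Trees}
Our last class is not convex. Let $\X=[0,1)^d$, and let $\F$ consist of the trees of depth at most $L$, with midpoint splits along coordinates and leaf values in $[-1,1]$. Counting the trees and discretizing their leaf values gives $H\le C2^L\log(dTN)$.

The difference of two such trees is constant on boxes of measure at least $4^{-L}$. By (\ref{eq:rec}) and induction, $e_t\le(T-t)2^L\eta$. Theorem \ref{thm:upper} then yields
\[
R_N^0(x_0)\le C\,T\,2^L\sqrt{\frac{p+2^L\log(dTN)}N}.
\]
Trees of depth $O(\log d)$ thus need only polynomially many sample paths at every horizon. Such trees and linear functions are both easy to learn in a single stage, but only the trees remain so over many stages.

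\section{Conclusion}
In this paper, we characterized the minimax regret of multistage optimization with auxiliary covariates by the recursion (\ref{eq:rec}). We showed that weighted SAA is nearly optimal for every convex symmetric regression class. In homogeneous settings, nonnegative weights already reach the longest horizon that any method can, up to logarithms. A regression model can be correct and easy to fit and still be of little use over many stages, as linear regression shows.

Several questions remain. Outside homogeneous settings, our bounds leave a factor $T$ in the sample size, and for nonconvex classes they also leave the metric entropy. The general weights use the covariate law; the lower bounds hold whether or not that law is known. The hard problems have discrete decisions, need $p$ above a threshold, and have an uncertainty vector with entries for every decision. They do not rule out better rates for convex costs in low dimension, or under a model for the whole conditional law of the uncertainty. Our results show that some additional structure is needed to improve on (\ref{eq:rec}).

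\end{document}
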